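\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\cost}{cost}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}

\title{On the Exact Cost of $\delta$ in Privately Learning \\ Unbounded Distribution Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

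\begin{abstract}
We determine how the sample complexity of $(\eps,\delta)$-differentially private distribution learning depends on $\delta$, for every class of finite VC dimension.
The answer is governed by the total variation geometry of the class, through a randomized form of locally small covers.
For all $\delta\le\eps/3$, our upper and lower bounds agree up to constant factors and an additive term that is polynomial in the VC dimension and free of $\delta$.
As $\delta\to0$ they give the exact coefficient of $\log(1/\delta)/\eps$.
This coefficient is $1$ for unbounded Gaussians, and $(k-1)/\alpha$ for learning mixtures of $k$ Gaussians to accuracy $\alpha$, in every dimension.
It stays bounded as $\alpha\to0$ if and only if the class has locally small covers at a fixed radius, which is a converse to the covering method of Bun, Kamath, Steinke, and Wu and of Aden-Ali, Ashtiani, and Kamath.
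The main technical step extracts such a cover from an arbitrary private learner.
\end{abstract}

\section{Introduction}

How many samples must a private learner spend just to find out where the unknown distribution is?
Without privacy the question does not arise, since a Gaussian with mean $10^{100}$ is as easy to learn as one near the origin.
Under pure differential privacy (DP)~\cite{DMNS06}, only classes with finite covers can be learned~\cite{BKSW19}.
Approximate DP~\cite{DKMMN06} lifts this restriction, at a price that grows as the parameter $\delta$ shrinks.

Aden-Ali, Ashtiani, and Kamath~\cite{AAK21} showed that for Gaussians this price is small and can be separated from everything else.
They learn an arbitrary $d$-dimensional Gaussian to total variation distance $\alpha$ from
\[
\tilde O\left(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\eps}+\frac{\log(1/\delta)}{\eps}\right)
\]
samples.
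The first two terms are local: they would be present even if the parameters were known to be bounded.
The last term is the global one, and it involves neither $d$ nor $\alpha$.
Their proof, which builds on~\cite{BKSW19}, rests on a \emph{locally small cover}, that is, a cover with a bounded number of elements in each ball of some fixed radius.

Later work showed that other classes behave differently.
Mixtures of $k$ Gaussians have no locally small cover.
They were nevertheless conjectured to have the same global term~\cite{AAL21}, until Ashtiani, Majid, and Narayanan~\cite{AMN24} proved a lower bound of $\tilde\Omega(k\log(1/\delta)/\alpha\eps)$.
Very recently, Afzali et al.~\cite{AAB26} proved that every learnable class is privately learnable.
Their bound multiplies $\log(1/\delta)/\eps$ by a non-private sample complexity, so it does not reflect the gap between these two examples.

Thus we know which classes can be learned privately, but not what a given class costs.
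Covers give only upper bounds.
The packing argument is the standard source of general lower bounds, but it needs $\alpha$-separated distributions, so it can never prove more than $O(\log(1/\delta)/\alpha\eps)$.
What property of a class determines the global term?
In particular, are locally small covers a convenience of one method, or does every private learner rely on them?

\subsection{Results and Techniques}

We show that every private learner relies on them, once the notion is relaxed in two ways.
We count cells of a partition instead of centers, and we let the partition be random.
A \emph{random $\alpha$-cover} of a class $\cH$ is a random family of disjoint cells of diameter at most $\alpha$, such that each member of $\cH$ lies in a cell with probability at least $9/10$.
Its \emph{local size} $N(r)$ is the largest number of cells that a ball of radius $r$ can meet.
Counting cells matters because $N(r)$ remains informative when $r$ is much smaller than $\alpha$.
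Define the \emph{separation radius}
\[
\sigma_\cH(\alpha)=\sup\{\gamma:\cH\text{ has a random $\alpha$-cover with }N(\gamma)<\infty\}.
\]
Let $n_\cH(\alpha,\eps,\delta)$ be the sample complexity of learning $\cH$ to accuracy $\alpha$ under $(\eps,\delta)$-DP.
As in~\cite{BKSW19,AAK21}, the VC dimension of $\cH$ means that of its Scheff\'e sets.

\begin{theorem}[Informal version of Theorem~\ref{thm:exact}]\label{thm:exact-informal}
Let $\cH$ have finite VC dimension. For every $\eps\in(0,1]$ and all but countably many $\alpha\in(0,1)$,
\[
n_\cH(\alpha,\eps,\delta)=\left(\frac{1}{\sigma_\cH(\alpha)}+o(1)\right)\frac{\log(1/\delta)}{\eps}\qquad\text{as }\delta\to0.
\]
\end{theorem}

This identity holds for each class individually, and its lower bound applies to all algorithms, proper or not.
For a fixed $\delta$, the growth of $N(r)$ matters as well as its finiteness.
Let
\[
\Gamma_\cH(\alpha,L)=\inf\left\{\frac{L}{\gamma}+\sup_{\min(\alpha,\gamma)\le r\le\gamma}\frac{\log N(r)}{r}\right\},
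\]
where the infimum is over random $\alpha$-covers and radii $\gamma\in(0,\infty]$.

\begin{theorem}[Informal version of Theorem~\ref{thm:all-delta}]\label{thm:all-informal}
Let $\cH$ have VC dimension $v$. For every $0\le\delta\le\eps/3$, with $L=\log(\eps/\delta)$,
\[
\frac{\Gamma_\cH(2\alpha,L)-\mathrm{poly}(v/\alpha)}{8\eps}\;\le\; n_\cH(\alpha,\eps,\delta)\;\le\;\frac{16\,\Gamma_\cH(\alpha/2,L)+\mathrm{poly}(v/\alpha)}{\eps}.
\]
\end{theorem}

Both $\sigma_\cH$ and $\Gamma_\cH$ depend only on $\cH$ as a metric space, and computing them involves no reasoning about privacy.
In Section~\ref{sec:applications} we obtain the following from short geometric arguments.

\begin{theorem}[Informal version of Theorems~\ref{thm:necessary},~\ref{thm:gaussians} and~\ref{thm:mixtures}]
For a class of finite VC dimension, the coefficient of $\log(1/\delta)/\eps$ is bounded uniformly in $\alpha$ if and only if the class has arbitrarily fine covers that are locally small at a fixed radius.
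In every dimension, the coefficient is exactly $1$ for Gaussians, and exactly $(k-1)/\alpha$ for mixtures of $k\ge2$ Gaussians when $\alpha<(k-1)/k$.
\end{theorem}

The proofs go in two directions.
\begin{enumerate}
\item {\bf From learners to covers} (Section~\ref{sec:lower}).
If a private learner had one likely output for each $P\in\cH$, we could use that output as the name of the cell of $P$.
Group privacy would then bound the number of names in a ball.
In general there is no likely output, even after discretization, because infinitely many well-separated outputs may be accurate for the same $P$.
We therefore drop a Poisson process under the graphs of all the densities, and ask which points under $P$ also lie under the output.
This question has finitely many answers, so one answer is likely.
By uniform convergence, two distributions with the same likely answer are close.

\item {\bf From covers to learners} (Section~\ref{sec:upper}).
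We select a cell with a truncated exponential mechanism.
The standard analysis loses a factor of two in each of two places, and the exact constant requires removing both.
One comes from normalizing the weights, and we remove it by flattening the weight function near its peak.
The other comes from the triangle inequality: distributions within Scheff\'e distance $r$ of a dataset are only $2r$-close to each other.
We show that if intersections of Scheff\'e sets are used as tests, then a fixed fraction of these distributions lies in a single ball of radius barely more than $r$ (Lemma~\ref{lem:weak-ball}).
\end{enumerate}

Finally, a weaker converse needs no VC assumption and holds as soon as $\delta=O(1/n)$.
Any private learner using $n$ samples yields a random cover with $N(\Omega(1/n))=O(1)$ (Theorem~\ref{thm:warmup}).
Together with~\cite{AAB26}, this shows that every learnable class of densities has locally small random covers.

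\subsubsection{Comparison with Known Bounds}

For a class of VC dimension $v$, the reduction of~\cite{AAB26} bounds the coefficient of $\log(1/\delta)/\eps$ by $O(v^3/\alpha^4)$.
We use their result in Theorem~\ref{thm:all-informal} to rule out extremely small radii.
For Gaussians the coefficient was known up to constant factors~\cite{KV18,AAK21}.
For mixtures,~\cite{AMN24} match their lower bound up to logarithmic factors when $d=1$.
In higher dimensions their upper bound contains the term $k^{1.5}\log^{1.5}(1/\delta)/\alpha\eps$, while the bounds of~\cite{AAL24a,AAL24b} have a coefficient that grows with $d$.

Our results describe the global term only.
The additive term in Theorem~\ref{thm:all-informal} is $O(v^7/\alpha^8\eps)$, which hides local terms such as $d^2/\alpha\eps$.
The two sides therefore match when the global term dominates, that is, when $\delta$ is small and the class is spread out.
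Some additive term is unavoidable, since $\Gamma_\cH$ does not see the non-private difficulty of learning.
We work in the realizable setting and make no claim of computational efficiency.

\subsubsection{Additional Related Work}

The covering method combines Scheff\'e tests~\cite{DL01} with the exponential mechanism~\cite{MT07} or GAP-MAX~\cite{BDRS18}; see~\cite{BKSW19,AAK21}.
Packing lower bounds go back to~\cite{HT10}, and truncated exponential mechanisms appear in~\cite{BGSUZ21,HKMN23}.
Randomized covers characterize pure private PAC learning~\cite{BNS13}, and ours are relatives of padded decompositions of metric spaces~\cite{Bar96,LN05}.
For binary classification under approximate DP, recent preprints study the sample complexity through neighborhood growth~\cite{NG26} and a truncated exponential mechanism~\cite{PAC26}.

The Poisson process under the graph of a density is the coupling of~\cite{AS19}.
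It is used in~\cite{AAB26} to construct private learners, whereas we use it to take one apart.
Shared randomness is used to extract stable outputs from private algorithms in~\cite{BGH23}.
The proof of Lemma~\ref{lem:weak-ball} splits densities into dominated parts and spikes, in the spirit of~\cite{KP62}.
Tests richer than Scheff\'e sets were used in~\cite{BKM19} to improve an approximation factor.

\section{Preliminaries}

\subsection{Notation}

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $x_+=\max(x,0)$.
The domain $\cX$ is a standard Borel space with a $\sigma$-finite measure $\mu$.
A class $\cH$ is a nonempty set of probability densities with respect to $\mu$, and we use the same letter for a density and its distribution.
The total variation distance is $\TV(P,Q)=\int(P-Q)_+\,d\mu$.
Diameters refer to $\TV$, and a \emph{ball} is a closed $\TV$ ball in $\cH$ centered at a member of $\cH$.
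The empirical distribution of a dataset $D$ is $\widehat D$.
For a family of sets $\cF$ we write $\|P-Q\|_\cF=\sup_{A\in\cF}|P(A)-Q(A)|$.

\subsection{Distribution Learning}

\begin{definition}[Learner]
An algorithm \emph{learns $\cH$ to accuracy $\alpha$} from $n\ge1$ samples if, for every $P\in\cH$, on input $D\sim P^n$ it outputs a density $Q$ with $\TV(P,Q)\le\alpha$ with probability at least $2/3$.
The output need not belong to $\cH$.
\end{definition}

To avoid measurability issues we take $\cH$ to be countable.
This loses nothing.
The space $L^1(\mu)$ is separable, and since $\TV(P^n,Q^n)\le n\TV(P,Q)$, a learner for a dense subclass learns the whole class with the same parameters.
For an uncountable class, the quantities below are computed on a countable dense subclass.
Separability also lets us round the output of a learner to a fixed countable set, at an arbitrarily small cost in accuracy.

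\begin{definition}[Locally small cover~\cite{BKSW19,AAK21}]
A set of densities is a \emph{$\xi$-cover} of $\cH$ if every $P\in\cH$ is within distance $\xi$ of one of its elements.
It is \emph{$(K,\gamma)$-locally small} if each of its elements is within distance $\gamma$ of at most $K$ of its elements.
\end{definition}

\begin{lemma}[{\cite[Lemma 3.1]{AAK21}}]\label{lem:aak}
If each ball of radius $\gamma$ in $\cH$ has a $(\xi/2)$-cover with at most $K$ elements, then $\cH$ has a $(K,\gamma)$-locally small $\xi$-cover.
\end{lemma}

\begin{definition}[Random cover]
A \emph{random $\alpha$-cover} $\cC$ of $\cH$ is a random family of disjoint nonempty subsets of $\cH$, called \emph{cells}, such that every cell has diameter at most $\alpha$, and each $P\in\cH$ belongs to some cell with probability at least $9/10$.
Its \emph{local size} $N_\cC(r)$ is the supremum, over all realizations and all balls of radius $r$, of the number of cells that meet the ball.
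\end{definition}

\begin{definition}[Separation radius and growth rate]
We let $\sigma_\cH(\alpha)\in[0,\infty]$ be the supremum of all $\gamma\ge0$ such that $N_\cC(\gamma)<\infty$ for some random $\alpha$-cover $\cC$.
For a random $\alpha$-cover $\cC$, a radius $\gamma\in(0,\infty]$ and $L\in[1,\infty]$, let
\[
\cost_L(\cC,\gamma)=\frac{L}{\gamma}+\sup_{\min(\alpha,\gamma)\le r\le\gamma}\frac{\log N_\cC(r)}{r},
\]
where $r$ is finite and the first term is $0$ whenever $\gamma=\infty$.
We let $\Gamma_\cH(\alpha,L)$ be the infimum of $\cost_L(\cC,\gamma)$ over all such pairs.
\end{definition}

A ball of radius $1$ is the whole class, so $\sigma_\cH(\alpha)$ is either at most $1$ or infinite.
The function $\sigma_\cH$ is nondecreasing, and we write $\sigma_\cH(\alpha-)$ and $\sigma_\cH(\alpha+)$ for its one-sided limits.

\subsection{VC Dimension and Uniform Convergence}

The \emph{Scheff\'e sets} of $\cH$ are the sets $\{x:P(x)>P'(x)\}$ with $P,P'\in\cH$.
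Let $\cF_q$ be the family of intersections of $q$ Scheff\'e sets, with repetition allowed.
For $P,P'\in\cH$ and every $q\ge1$ we have $\|P-P'\|_{\cF_q}=\TV(P,P')$.
We say that $\cH$ has \emph{VC dimension at most $v$} if $\cF_1$ does, and we always take $v\ge1$.
In that case $\cF_q$ has VC dimension $O(vq\log(2q))$~\cite{BEHW89}.

\begin{theorem}[Uniform convergence~\cite{Tal94}]\label{thm:vc}
There is a universal constant $C_0$ with the following property.
If a countable family $\cF$ has VC dimension at most $v$, $P$ is any distribution, and $n\ge C_0v/\xi^2$, then $D\sim P^n$ satisfies $\|\widehat D-P\|_\cF\le\xi$ with probability at least $0.99$.
\end{theorem}

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06,DKMMN06}]
An algorithm $M$ on $\cX^n$ is \emph{$(\eps,\delta)$-DP} if $\Pr[M(D)\in E]\le e^\eps\Pr[M(D')\in E]+\delta$ for every event $E$ and all \emph{neighbors} $D,D'$, meaning datasets that differ in one entry.
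\end{definition}

Throughout, $\eps\in(0,1]$.
We write $n_\cH(\alpha,\eps,\delta)$ for the least $n\ge1$ such that an $(\eps,\delta)$-DP algorithm learns $\cH$ to accuracy $\alpha$ from $n$ samples, and set it to $\infty$ if there is none.
We need group privacy for random inputs, with the right constant in the exponent.
The standard proof is in Appendix~\ref{app:group}.

\begin{lemma}\label{lem:group}
Let $M$ be $(\eps,\delta)$-DP, let $\TV(P,P')\le r$, $\eta\in(0,1]$ and $u>0$, and put $j=(1+\eta)nr+u$. For every event $E$,
\[
\Pr_{D\sim P^n}[M(D)\in E]\le e^{\eps j}\left(\Pr_{D'\sim (P')^n}[M(D')\in E]+\frac{\delta}{\eps}\right)+e^{-\eta u/2}.
\]
\end{lemma}

We also use the following general upper bound.

\begin{theorem}[{\cite[Theorem 1.3]{AAB26}}]\label{thm:afzali}
Suppose that $\cH$ can be learned non-privately to every accuracy $\alpha$, with failure probability $\beta$, from $m(\alpha,\beta)$ samples. Then for $\delta\in(0,1)$,
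\[
n_\cH(\alpha,\eps,\delta)=O\left(m\left(\frac{1}{512\,m(\alpha/3,1/32)},\frac1{16}\right)\frac{\log(4/\delta)}{\eps}\right).
\]
\end{theorem}

If $\cH$ has VC dimension at most $v$, the minimum distance estimate gives $m(\alpha,1/32)=O(v/\alpha^2)$~\cite{DL01}, and the bound becomes $O(v^3\log(4/\delta)/\alpha^4\eps)$.

\section{From Private Learners to Covers}\label{sec:lower}

In this section we extract covers from private learners.
We begin with an argument that applies to every class but reaches only radius about $1/n$.
We then use the VC dimension to reach radius about $\log(1/\delta)/\eps n$.

\subsection{Warmup: Arbitrary Classes}

Privacy compares $P$ with one nearby distribution at a time, while a cover must control a whole ball at once.
The point of the next proof is that a typical output under $P$ keeps half of its probability under \emph{all} nearby distributions simultaneously.

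\begin{theorem}\label{thm:warmup}
Suppose that a $(1,\delta)$-DP algorithm learns $\cH$ to accuracy $\alpha$ from $n$ samples, where $\delta\le1/(800n)$.
Then $\cH$ has a random $3\alpha$-cover $\cC$ with $N_\cC(1/(50n))\le800$.
\end{theorem}

\begin{proof}
Round the outputs to a countable set, so that the accuracy is $3\alpha/2$.
Let $M_D(y)$ be the probability of the output $y$ on input $D$, and let $f_P(y)=\E_{D\sim P^n}M_D(y)$.

Fix $P\in\cH$.
Draw $D=(X_1,\dots,X_n)\sim P^n$ and $Y\sim M_D$, and let $D^i$ be $D$ with $X_i$ replaced by an independent copy.
Let $\cE$ be the event that $M_D(Y)\le2e\,M_{D^i}(Y)$ for all $i$.
For fixed neighbors $D,D'$, the set $B=\{y:M_D(y)>2e\,M_{D'}(y)\}$ satisfies $M_D(B)\le e\,M_{D'}(B)+\delta\le M_D(B)/2+\delta$.
Hence $\cE$ fails with probability at most $2n\delta\le1/400$.
Call $y$ \emph{reliable for $P$} if $\TV(P,y)\le3\alpha/2$ and $\Pr[Y=y,\cE]\ge\frac34f_P(y)$.
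By Markov's inequality, the reliable outputs have $f_P$-mass at least $2/3-1/100\ge0.65$.

Let $y$ be reliable for $P$, and let $\TV(P,P')\le1/(25n)$.
Put $b=(1-P'/P)_+$ on $\{P>0\}$, so that $P'\ge(1-b)P$ there and $\E\,b(X_i)\le1/(25n)$.
Since $X_i$ is independent of $D^i$,
\begin{align}
f_{P'}(y)&\ge\E\Big[\mathbf 1\{Y=y,\cE\}\prod_i(1-b(X_i))\Big]
\ge\Pr[Y=y,\cE]-2e\sum_i\E\big[M_{D^i}(y)\,b(X_i)\big]\nonumber\\
&\ge\left(\frac34-\frac{2e}{25}\right)f_P(y)\ge\frac{f_P(y)}2.\label{eq:pointwise}
\end{align}

Now draw an independent standard exponential variable $t_y$ for each output $y$, and let $\Lambda_P=\{y:t_y\le8f_P(y)\}$.
Note that $\E|\Lambda_P|\le8$.
Keep $P$ if $|\Lambda_P|\le800$ and some $y$ that is reliable for $P$ has $t_y\le4f_P(y)$, and label $P$ with the first such $y$.
Each $P$ is kept with probability at least $1-0.01-e^{-4\cdot0.65}>0.9$.
The cells are the sets of kept distributions with a common label, and they have diameter at most $3\alpha$.
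If a ball of radius $1/(50n)$ contains a kept distribution $P_0$, then by~\eqref{eq:pointwise} every label in the ball belongs to $\Lambda_{P_0}$.
So the ball meets at most $800$ cells.
\end{proof}

By Theorem~\ref{thm:afzali}, every learnable class satisfies the hypothesis for each $\alpha$ and some $n$.

\subsection{Classes of Finite VC Dimension}

The next lemma is the source of all our lower bounds on sample complexity.

\begin{lemma}\label{lem:extract}
For every $v\ge1$ and $\eta\in(0,1]$ there is a number $a=a(v,\eta)=O(v/\eta^3)$, with $a\ge1$, such that the following holds.
Suppose that $\cH$ has VC dimension at most $v$, and that an $(\eps,\delta)$-DP algorithm learns $\cH$ to accuracy $\alpha$ from $n$ samples.
Then $\cH$ has a random $(\alpha+\eta)$-cover $\cC$ such that
\[
\log N_\cC(r)\le a+(1+\eta)\eps nr
\]
for every $r\ge0$ at which the right hand side is at most $\log(\eps/\delta)$.
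\end{lemma}

\begin{proof}
Let $\xi=\eta/4$ and $m=\lceil Cv/\xi^2\rceil$ for a large universal constant $C$.
Round the outputs of the learner $M$ to a countable set, so that its accuracy is $\alpha+\xi$.

\medskip\noindent\emph{Traces.}
Let $\Pi$ be a Poisson process on $\cX\times(0,\infty)$ whose intensity is $m$ times the product of $\mu$ and Lebesgue measure.
The \emph{trace} of a density $Q$ is
\[
\Pi_Q=\{(x,t)\in\Pi:t<Q(x)\}.
\]
Its size is Poisson with mean $m$, and given the size, its $x$-coordinates are independent samples from $Q$.
Likewise, $|\Pi_P\setminus\Pi_Q|$ is Poisson with mean $m\TV(P,Q)$.
For a finite $T\subseteq\Pi$ and $A\subseteq\cX$, put $\nu_T(A)=|\{(x,t)\in T:x\in A\}|/m$.

Say that an output $Q$ \emph{matches} $P$ if $|\Pi_Q|\le2m$ and $|\Pi_P\setminus\Pi_Q|\le(\alpha+2\xi)m$.
Given $\Pi$, call $P\in\cH$ \emph{typical} if
\begin{enumerate}
\item $|\Pi_P|\le2m$ and $\|\nu_{\Pi_P}-P\|_{\cF_1}\le\xi$, and
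\item on input $D\sim P^n$, the output of $M$ matches $P$ with probability at least $1/3$.
\end{enumerate}
By Chebyshev's inequality and Theorem~\ref{thm:vc}, the first condition holds with probability at least $0.95$ over $\Pi$.
A fixed $Q$ with $\TV(P,Q)\le\alpha+\xi$ fails to match $P$ with probability at most $1/m+1/(\xi^2m)\le0.01$, again by Chebyshev's inequality.
By Markov's inequality, with probability at least $0.97$ over $\Pi$, the accurate outputs that fail to match have total probability at most $1/3$, and then the second condition holds.
So each $P$ is typical with probability at least $0.9$.

\medskip\noindent\emph{Names.}
Fix $\Pi$. For a finite $T\subseteq\Pi$, consider the set of outputs
\[
E_T=\{Q:T\subseteq\Pi_Q\text{ and }|\Pi_Q|\le2m\}.
\]
Every output belongs to at most $4^m$ of the sets $E_T$.
If $P$ is typical, then $\Pi_P\cap\Pi_Q$ takes at most $4^m$ values as $Q$ ranges over the matching outputs.
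By the pigeonhole principle, there is a set $T_P\subseteq\Pi_P$ with
\begin{equation}\label{eq:name}
|\Pi_P\setminus T_P|\le(\alpha+2\xi)m\qquad\text{and}\qquad\Pr_{D\sim P^n}[M(D)\in E_{T_P}]\ge p:=\frac{4^{-m}}{3}.
\end{equation}
Choose one such set by a fixed rule and call it the \emph{name} of $P$.
The cells of $\cC$ are the sets of typical distributions that share a name.

\medskip\noindent\emph{Diameter.}
Suppose that $P$ and $P'$ both have the name $T$, and let $A=\{P>P'\}$.
Using typicality,~\eqref{eq:name}, and $T\subseteq\Pi_{P'}$,
\[
P(A)\le\nu_{\Pi_P}(A)+\xi\le\nu_T(A)+\alpha+3\xi\le\nu_{\Pi_{P'}}(A)+\alpha+3\xi\le P'(A)+\alpha+4\xi.
\]
Hence $\TV(P,P')\le\alpha+\eta$.

\medskip\noindent\emph{Local size.}
Set
\[
u=\frac2\eta\log\frac2p,\qquad a=u+\log\frac{4^{m+1}}{p}=O(v/\eta^3).
\]
Take $r$ as in the statement and let $j=(1+\eta)nr+u$.
Since $\eps\le1$,
\begin{equation}\label{eq:budget}
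\frac{4^{m+1}e^{\eps j}}{p}\le e^{a+(1+\eta)\eps nr}\le\frac{\eps}{\delta}.
\end{equation}
Consider the ball of radius $r$ around any $P_0\in\cH$, and suppose that it contains a typical $P$ with name $T$.
By Lemma~\ref{lem:group},~\eqref{eq:name} and~\eqref{eq:budget},
\[
\Pr_{D\sim P_0^n}[M(D)\in E_T]\ge\frac p2\,e^{-\eps j}-\frac\delta\eps\ge\frac p4\,e^{-\eps j}.
\]
The left hand side sums to at most $4^m$ over all $T$.
So the ball contains at most $4^{m+1}e^{\eps j}/p$ names, and~\eqref{eq:budget} completes the proof.
\end{proof}

Applying the lemma to a known learner shows that every class of finite VC dimension is locally small at a polynomially small radius.

\begin{corollary}\label{cor:baseline}
There is a universal constant $c\in(0,1)$ such that the following holds for $\alpha\in(0,1)$ and $\gamma_0=c\alpha^4/v^3$.
Every class of VC dimension at most $v$ has a random $\alpha$-cover $\cC_0$ with $\log N_{\cC_0}(\gamma_0)=O(v/\alpha^3)$.
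Consequently, $\cost_L(\cC_0,\gamma_0)\le L/\gamma_0+O(v^4/\alpha^7)$.
\end{corollary}

\begin{proof}
Let $a=a(v,\alpha/2)$.
By Theorem~\ref{thm:afzali}, there is a $(1,e^{-2a})$-DP learner with accuracy $\alpha/2$ that uses $n=O(av^3/\alpha^4)$ samples.
For small enough $c$ we have $2n\gamma_0\le a$.
Lemma~\ref{lem:extract} with $\eta=\alpha/2$ then gives $\log N_{\cC_0}(\gamma_0)\le2a$.
\end{proof}

\section{From Covers to Private Learners}\label{sec:upper}

Both of our learners draw a realization of the cover, independently of the data, and then run Algorithm~\ref{alg:select}.
It suffices to prove privacy for each realization.

\begin{algorithm}[H]
\caption{Selecting a cell: $\mathrm{SELECT}(\cC,q,\phi,\tau,W,D)$.}\label{alg:select}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Family of cells $\cC$, integer $q\ge1$, decreasing function $\phi:[0,\infty)\to(0,1]$, threshold $\tau\ge0$, weight $W>0$, and dataset $D$ of size $n$.}
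\Output{A member of $\cH$.}
Give each cell $C$ the score $s_C(D)=\inf_{P\in C}\|P-\widehat D\|_{\cF_q}$\;
Set $w_C(D)=(\phi(s_C(D))-\tau)_+$ and $Z(D)=W+\sum_Cw_C(D)$\;
Choose the cell $C$ with probability $w_C(D)/Z(D)$, and $\bot$ with probability $W/Z(D)$\;
\textbf{Return} a fixed member of the chosen cell, or a fixed member of $\cH$ if $\bot$ was chosen\;
\end{algorithm}

\begin{lemma}\label{lem:select}
Suppose that $\log\phi$ is $\lambda$-Lipschitz, where $\theta:=\lambda/n\le\eps$.
Then all neighbors $D,D'$ satisfy
\begin{equation}\label{eq:weights}
w_C(D)\le e^\theta w_C(D')+(e^\theta-1)\tau.
\end{equation}
Suppose also that on every dataset at most $K<\infty$ cells have positive weight, and that $Z(D')\le e^{\eps-\theta}Z(D)$ for all neighbors.
Then Algorithm~\ref{alg:select} is $(\eps,2\eps K\tau/W)$-DP.
\end{lemma}

\begin{proof}
Scores change by at most $1/n$ between neighbors, so $\phi(s_C(D))\le e^\theta\phi(s_C(D'))$, which gives~\eqref{eq:weights}.
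Let $w_E$ be the total weight of a set $E$ of outcomes, counting $W$ for $\bot$.
Summing~\eqref{eq:weights} over the cells with positive weight on $D$ gives $w_E(D)\le e^\theta w_E(D')+2\eps K\tau$.
Now divide by $Z(D)$, which is at least $W$ and at least $e^{\theta-\eps}Z(D')$.
\end{proof}

\subsection{Bounds for Every $\delta$}

\begin{lemma}\label{lem:learner}
Let $\cH$ have VC dimension at most $v$, and let $\alpha\in(0,1)$, $\delta\in[0,\eps/3]$ and $L=\log(\eps/\delta)$.
Let $\cC$ be a random $\alpha$-cover with $\beta:=\cost_L(\cC,\gamma)<\infty$, and put $\rho=\min(\alpha,\gamma)$.
Then an $(\eps,\delta)$-DP algorithm learns $\cH$ to accuracy $2\alpha$ whenever
\[
n\ge\frac{16\beta+120/\rho}{\eps}+\frac{64C_0v}{\rho^2}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\eps n/2$, so that $\lambda\ge8\beta+60/\rho$.
Run Algorithm~\ref{alg:select} with
\[
q=1,\qquad\phi(s)=e^{-\lambda s},\qquad\tau=e^{-\lambda\gamma/2},\qquad W=e^{-\lambda\rho/4}.
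\]
By the triangle inequality, on any dataset at most $N_\cC(r)$ cells have score below $r/2$.

We first prove privacy.
If $\gamma=\infty$, then $\tau=0$ and there are at most $K=N_\cC(1)<\infty$ cells in total.
Otherwise at most $K=N_\cC(\gamma)\le e^{\beta\gamma}$ cells have positive weight, and since $\beta\gamma\ge L$,
\[
2K\tau/W\le2e^{\beta\gamma-\lambda\gamma/4}\le e^{-\beta\gamma}\le\delta/\eps.
\]
In both cases $K\tau\le W$, so~\eqref{eq:weights} gives $Z(D')\le e^{\eps/2}Z(D)$ for all neighbors.
By Lemma~\ref{lem:select}, the algorithm is $(\eps,\delta)$-DP.

We turn to accuracy.
With probability at least $0.89$, the true distribution $P$ lies in a cell and $\|\widehat D-P\|_{\cF_1}\le\rho/8$.
The cell of $P$ then has weight at least $e^{-\lambda\rho/8}-\tau\ge e^{-\lambda\rho/8}/2$.
Call a cell \emph{bad} if it has positive weight and score at least $\alpha/2$.
Bad cells exist only if $\gamma>\alpha$, in which case $\rho=\alpha$.
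For $i\ge1$, the number of bad cells with score in $[i\alpha/2,(i+1)\alpha/2)$ is at most
\[
N_\cC(\min((i+1)\alpha,\gamma))\le e^{\beta(i+1)\alpha}\le e^{\lambda i\alpha/4}.
\]
So the bad cells have total weight at most $\sum_{i\ge1}e^{-\lambda i\alpha/4}\le2W$.
The probability of choosing a bad cell or $\bot$ is therefore at most $6e^{-\lambda\rho/8}<0.01$.
Any other cell that can be chosen contains a distribution within $\alpha/2+\rho/8$ of $P$, so all of its members are within $2\alpha$ of $P$.
\end{proof}

Together with Lemma~\ref{lem:extract}, this gives our first characterization.

\begin{theorem}\label{thm:all-delta}
Let $\cH$ have VC dimension at most $v$.
For $\alpha\in(0,1/2)$, $\eps\in(0,1]$, $\delta\in[0,\eps/3]$ and $L=\log(\eps/\delta)$,
\[
\frac18\,\Gamma_\cH(2\alpha,L)-O\left(\frac{v^4}{\alpha^7}\right)\;\le\;\eps\cdot n_\cH(\alpha,\eps,\delta)\;\le\;16\,\Gamma_\cH(\alpha/2,L)+O\left(\frac{v^7}{\alpha^8}\right),
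\]
where the implied constants are universal.
\end{theorem}

\begin{proof}
For the lower bound we may assume that $n=n_\cH(\alpha,\eps,\delta)$ is finite.
Let $a=a(v,\alpha)$.
If $L<2a$, then $\Gamma_\cH(2\alpha,L)=O(v^4/\alpha^7)$ by Corollary~\ref{cor:baseline}, and we are done.
Otherwise let $\gamma=L/(4\eps n)$, and let $\cC$ be the random $2\alpha$-cover given by Lemma~\ref{lem:extract} with $\eta=\alpha$.
For $r\le\gamma$ we have $a+2\eps nr\le L$, and so $\log N_\cC(r)\le a+2\eps nr$.
Therefore
\[
\cost_L(\cC,\gamma)\le4\eps n+2\eps n+\frac{a}{\gamma}+\frac{a}{2\alpha}\le8\eps n+\frac{a}{2\alpha}.
\]

For the upper bound we may assume that $\Gamma_\cH(\alpha/2,L)$ is finite.
Take a random $(\alpha/2)$-cover $\cC$ and a radius $\gamma$ whose cost is at most $\Gamma_\cH(\alpha/2,L)+1$.
Let $(\cC_0,\gamma_0)$ be given by Corollary~\ref{cor:baseline} at scale $\alpha/2$.
If $\gamma<\gamma_0$, replace $(\cC,\gamma)$ by $(\cC_0,\gamma_0)$.
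Since $L/\gamma_0\le L/\gamma$, this raises the cost by at most $O(v^4/\alpha^7)$.
Now apply Lemma~\ref{lem:learner} with $\rho\ge\gamma_0$.
\end{proof}

\begin{remark}
For $d$-dimensional Gaussians with identity covariance, the local covers of~\cite[Lemma 3.2]{AAK21} show that the cells around a maximal $(\alpha/2)$-packing satisfy $\log N(r)=O(d\log(2r/\alpha))$, from $r=\alpha$ up to a constant radius.
The cost is $O(d/\alpha+L)$.
Lemma~\ref{lem:learner} then recovers the realizable bound $O(d/\alpha^2+d/\alpha\eps+\log(1/\delta)/\eps)$ of~\cite{AAK21}.
Their coarse and fine steps correspond to the two ends of the range of $r$.
\end{remark}

\subsection{The Exact Constant}

The proof above used local smallness at radius $\gamma$ to control scores only up to $\gamma/2$.
The next lemma recovers this factor of two.
The measure $R$ in it is arbitrary, as it must be, because privacy concerns all datasets.

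\begin{lemma}\label{lem:weak-ball}
For all integers $v,q\ge1$ there is a finite $B=B(v,q)$ such that the following holds.
Let $\cH$ have VC dimension at most $v$, let $R$ be any probability measure on $\cX$, and let $r\in[0,1]$.
If $P_1,\dots,P_\ell\in\cH$ satisfy $\|P_i-R\|_{\cF_q}\le r$, then some ball of radius $r+5/q$ contains at least $\ell/B$ of them.
\end{lemma}

\begin{proof}
Let $\bar P=\frac1\ell\sum_iP_i$.
Define the \emph{spike} of $P_i$ to be $S_i=\{x:P_i(x)>q^2\bar P(x)\}$, and let $e_i=P_i(S_i)$.

We first show that the average spike has mass at most $r+2/q$.
Draw $i_0,\dots,i_q$ independently and uniformly from $[\ell]$, and let
\[
A=\bigcap_{t=1}^q\{x:P_{i_0}(x)>P_{i_t}(x)\}\in\cF_q.
\]
The $q+1$ sets obtained by letting each index play the role of $i_0$ are disjoint and identically distributed.
Hence $\E R(A)\le1/q$, and so $\E P_{i_0}(A)\le r+1/q$.
On the other hand, fix $i_0=i$ and $x\in S_i$.
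By Markov's inequality, $P_{i_t}(x)\ge P_i(x)$ has probability at most $1/q^2$ for each $t\ge1$.
So $x\in A$ with probability at least $1-1/q$.
It follows that $\E[P_{i_0}(A)\mid i_0=i]\ge e_i-1/q$, and thus $\frac1\ell\sum_ie_i\le r+2/q$.
By Markov's inequality, the set $I=\{i:e_i\le r+3/q\}$ satisfies
\[
\frac{|I|}{\ell}\ge1-\frac{r+2/q}{r+3/q}\ge\frac1{4q}.
\]

Next we find many indices whose distributions nearly agree once the spikes are removed.
Add a new point $*$ to $\cX$, and let $P_i^*$ be $P_i$ with the mass of $S_i$ moved to $*$.
Then $P_i^*\le2q^2\nu$, where $\nu$ is the even mixture of $\bar P$ and the point mass at $*$.
Let $m=\lceil C_0vq^2\rceil$, and say that a sequence $z$ of length $m$ \emph{represents} $i$ if $\|\widehat z-P_i^*\|_{\cF_1}\le1/q$.
By Theorem~\ref{thm:vc}, this has probability at least $1/2$ under $(P_i^*)^m$, and hence at least $(2q^2)^{-m}/2$ under $\nu^m$.
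By averaging, a single sequence represents at least $\ell/B$ indices of $I$, where $B=8q(2q^2)^m$.
For any two of these indices $i,i'$, and $A'=\{P_i>P_{i'}\}$,
\[
\TV(P_i,P_{i'})=P_i(A')-P_{i'}(A')\le e_i+P_i^*(A')-P_{i'}^*(A')\le r+\frac5q.\qedhere
\]
\end{proof}

We can now prove the main theorem, with the convention $1/\infty=0$.

\begin{theorem}\label{thm:exact}
Let $\cH$ have finite VC dimension. For every $\alpha\in(0,1)$ and $\eps\in(0,1]$,
\[
\frac1{\sigma_\cH(\alpha+)}\le\liminf_{\delta\to0}\frac{\eps\, n_\cH(\alpha,\eps,\delta)}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{\eps\, n_\cH(\alpha,\eps,\delta)}{\log(1/\delta)}\le\frac1{\sigma_\cH(\alpha-)}<\infty.
\]
In particular, the limit exists and equals $1/\sigma_\cH(\alpha)$ wherever the monotone function $1/\sigma_\cH$ is continuous.
\end{theorem}

\begin{proof}
Let $v$ bound the VC dimension. The last inequality follows from Corollary~\ref{cor:baseline}.

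\medskip\noindent\emph{Lower bound.}
Suppose that the lower limit is less than $1/\gamma$, where $0<\gamma<\infty$.
Fix $\eta\in(0,1)$ and put $r=\gamma/(1+\eta)^2$.
There are arbitrarily small $\delta$ for which $n=n_\cH(\alpha,\eps,\delta)$ satisfies $\eps n\le\log(1/\delta)/\gamma$.
For a small enough such $\delta$,
\[
a(v,\eta)+(1+\eta)\eps nr\le a(v,\eta)+\frac{\log(1/\delta)}{1+\eta}\le\log\frac\eps\delta.
\]
Lemma~\ref{lem:extract} gives $\sigma_\cH(\alpha+\eta)\ge r$.
Letting $\eta\to0$ yields $\sigma_\cH(\alpha+)\ge\gamma$, as required.

\medskip\noindent\emph{Upper bound.}
Let $\alpha'<\alpha$, and let $\cC$ be a random $\alpha'$-cover with $N_\cC(\gamma)<\infty$, where $\gamma\in(0,1]$.
Fix $0<\eta<\min(\gamma,\alpha-\alpha')/2$.
Run Algorithm~\ref{alg:select} with $q=\lceil5/\eta\rceil$, $\lambda=(1-\eta)\eps n$, and
\[
\log\phi(s)=\begin{cases}-\eta\lambda s&\text{if }s\le\eta,\\-\eta^2\lambda-\lambda(s-\eta)&\text{if }s>\eta,\end{cases}
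\qquad\tau=\phi(\gamma-\eta),\qquad W=e^{-\eta^2\lambda/2}.
\]
Note that $\tau\le\phi(\eta)=W^2$, and that $W\to0$ as $n\to\infty$.

A cell with positive weight contains a distribution within $\cF_q$-distance $\gamma-\eta$ of $\widehat D$.
Apply Lemma~\ref{lem:weak-ball} with $R=\widehat D$ to representatives of any finite set of such cells.
It shows that on every dataset at most $K=B(v,q)N_\cC(\gamma)$ cells have positive weight.
This number does not depend on $n$ or $\delta$.

To control the normalizer, we claim that for all neighbors $D,D'$ and every cell $C$,
\[
w_C(D')\le e^{\eta\eps}w_C(D)+eW^2.
\]
If both scores of $C$ are at most $\eta$, then $w_C(D')\le e^{\eta\eps}\phi(s_C(D))\le e^{\eta\eps}(w_C(D)+\tau)$.
Otherwise $s_C(D')\ge\eta-1/n$, and $w_C(D')\le e^{\lambda/n}\phi(\eta)$.
The claim follows in both cases.
Summing over the cells with positive weight on $D'$ gives
\[
Z(D')\le W+e^{\eta\eps}(Z(D)-W)+eKW^2\le e^{\eta\eps}Z(D),
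\]
once $n$ is large enough that $eKW\le\eta\eps$.
Since $\eps-\lambda/n=\eta\eps$ and $\tau/W\le e^{-\lambda(\gamma-2\eta)}$, Lemma~\ref{lem:select} shows that the algorithm is $(\eps,\delta)$-DP if in addition
\begin{equation}\label{eq:n-exact}
n\ge\frac{\log(2K/\delta)}{(1-\eta)(\gamma-2\eta)\,\eps}.
\end{equation}

For accuracy, recall that $\cF_q$ has finite VC dimension.
So for large $n$, with probability at least $0.89$ the true distribution $P$ lies in a cell and $\|\widehat D-P\|_{\cF_q}\le\eta/4$.
The cell of $P$ then has weight at least $\sqrt W-W^2$.
The outcome $\bot$ and the cells with score at least $\eta$ have total weight at most $W+KW^2$.
For large $n$, a cell with score below $\eta$ is therefore chosen with probability at least $0.99$.
All of its members are within $\alpha'+5\eta/4\le\alpha$ of $P$.

The only requirement on $n$ that involves $\delta$ is~\eqref{eq:n-exact}.
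Letting $\delta\to0$ and then $\eta\to0$ bounds the upper limit by $1/\gamma$.
If $\sigma_\cH(\alpha')\le1$, this gives the bound $1/\sigma_\cH(\alpha')$.
If $\sigma_\cH(\alpha')=\infty$, take a cover with $K=N_\cC(1)<\infty$ and use $\tau=0$.
The same proof then gives an $(\eps,0)$-DP learner, so the upper limit is $0$.
Finally, let $\alpha'$ increase to $\alpha$.
\end{proof}

\section{Locally Small Covers, Gaussians, and Mixtures}\label{sec:applications}

\subsection{When the Cost of $\delta$ Is Independent of the Accuracy}

Let $\gamma^*(\cH)\in[0,\infty]$ be the supremum of all $\gamma\ge0$ with the following property: for every $\xi>0$, the class $\cH$ has a $(K,\gamma)$-locally small $\xi$-cover for some finite $K$.
This quantity involves only the deterministic covers of~\cite{BKSW19,AAK21}.
Two observations relate them to random covers.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
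\item A $(K,\gamma)$-locally small $\xi$-cover of $\cH$ yields a partition of $\cH$ into cells of diameter at most $2\xi$ such that every ball of radius $\gamma-2\xi$ meets at most $K$ cells.
\item If a ball of radius $\gamma$ contains $\ell$ distributions at pairwise distances greater than $\alpha$, then every random $\alpha$-cover has $N_\cC(\gamma)\ge0.9\,\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, assign each distribution to a cover element within distance $\xi$.
The elements assigned to members of the ball are within $\gamma$ of the element assigned to its center.
For the second part, some realization covers at least $0.9\,\ell$ of the distributions, and no two of them share a cell.
\end{proof}

\begin{theorem}\label{thm:necessary}
Let $\cH$ have finite VC dimension. For every $\eps\in(0,1]$,
\[
\sup_{\alpha\in(0,1)}\;\limsup_{\delta\to0}\frac{\eps\, n_\cH(\alpha,\eps,\delta)}{\log(1/\delta)}=\frac1{\gamma^*(\cH)}.
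\]
In particular, a bound $n_\cH(\alpha,\eps,\delta)\le f(\alpha,\eps)+C\log(1/\delta)/\eps$, with $f$ finite and $C$ independent of $\alpha$, holds if and only if $\gamma^*(\cH)>0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exact}, it suffices to show that $\inf_\alpha\sigma_\cH(\alpha)=\gamma^*(\cH)$.
The first part of Lemma~\ref{lem:compare}, with $\xi\to0$, gives $\sigma_\cH(\alpha)\ge\gamma^*(\cH)$ for every $\alpha$.
Conversely, let $\gamma<\inf_\alpha\sigma_\cH(\alpha)$ and $\xi>0$.
A maximal subset of $\cH$ with pairwise distances greater than $\xi$ is a $\xi$-cover.
Since $\gamma<\sigma_\cH(\xi)$, the second part of Lemma~\ref{lem:compare} shows that it is $(K,\gamma)$-locally small for some finite $K$.
\end{proof}

\subsection{Learning Gaussians}

Let $\cG_d$ be the class of all nondegenerate Gaussians on $\mathbb R^d$, and let $\cG_{d,k}$ be the class of mixtures of $k$ of them.
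We use rational parameters for the dense subclasses.
Both classes have finite VC dimension, because membership in a Scheff\'e set can be decided from finitely many real parameters with a bounded number of arithmetic operations, exponentials and comparisons~\cite[Theorem 8.14]{AB99}.

\begin{theorem}\label{thm:gaussians}
For every $d\ge1$ and $\alpha\in(0,1)$ we have $\gamma^*(\cG_d)=\sigma_{\cG_d}(\alpha)=1$.
Consequently, for every $\eps\in(0,1]$,
\[
n_{\cG_d}(\alpha,\eps,\delta)=(1+o(1))\frac{\log(1/\delta)}{\eps}\qquad\text{as }\delta\to0.
\]
\end{theorem}

\begin{proof}
In one dimension, the distance from $\mathcal N(0,1)$ tends to $1$ as the mean and variance leave every compact subset of $\mathbb R\times(0,\infty)$.
Projections do not increase $\TV$.
So for $\gamma<1$, the Gaussians within $\gamma$ of $\mathcal N(0,I)$ have bounded means, and covariance eigenvalues bounded away from $0$ and $\infty$.
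By compactness, this ball has finite covers at every scale.
As in~\cite{AAK21}, affine maps carry these covers to every other ball of radius $\gamma$, and Lemma~\ref{lem:aak} gives $\gamma^*(\cG_d)\ge1$.
On the other hand, infinitely many Gaussians are at pairwise distances greater than $\alpha$.
Lemma~\ref{lem:compare} gives $\gamma^*(\cG_d)\le\sigma_{\cG_d}(\alpha)\le1$.
Now apply Theorem~\ref{thm:exact}.
\end{proof}

\subsection{Learning Mixtures of Gaussians}

For mixtures of three or more components, the separation radius is smaller than the accuracy.
This is the range in which counting cells differs from counting centers.

\begin{theorem}\label{thm:mixtures}
For every $d\ge1$, $k\ge2$ and $0<\alpha<(k-1)/k$ we have $\sigma_{\cG_{d,k}}(\alpha)=\alpha/(k-1)$.
Consequently, for every $\eps\in(0,1]$,
\[
n_{\cG_{d,k}}(\alpha,\eps,\delta)=(1+o(1))\frac{(k-1)\log(1/\delta)}{\alpha\eps}\qquad\text{as }\delta\to0.
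\]
\end{theorem}

\begin{proof}
We first construct a cover.
Fix $0<\gamma<w<\alpha/(k-1)$, and choose $\xi>0$ with $(k-1)w+2k\xi\le\alpha$.
Let $r=1-(w-\gamma)/k$.
By Theorem~\ref{thm:gaussians} and Lemma~\ref{lem:compare}, $\cG_d$ has a partition into parts of diameter at most $\xi$ such that each ball of radius $r$ meets at most $K<\infty$ parts.

Fix a representation $P=\sum_{j=1}^kw_jG_j$ of each mixture, and call $j$ \emph{heavy} if $w_j>w$.
Since $w<1/k$, some index is heavy.
Label $P$ with its set of heavy indices together with, for each heavy $j$, the integer $\lfloor w_j/\xi\rfloor$ and the part that contains $G_j$.
The cells are the sets of mixtures with a common label.
If $P'=\sum_jw_j'G_j'$ has the same label as $P$, then
\[
\TV(P,P')\le\sum_{j\text{ not heavy}}w_j+\sum_{j\text{ heavy}}\int(w_jG_j-w_j'G_j')_+\le(k-1)w+2k\xi\le\alpha.
\]
Now let $P'$ be any mixture with $\TV(P,P')\le\gamma$, and let $j$ be heavy for $P'$. Then
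\[
\gamma\ge\int(w_j'G_j'-P)_+=w_j'-\int\min(w_j'G_j',P)\ge w-\sum_{i=1}^k\big(1-\TV(G_j',G_i)\big).
\]
So $G_j'$ is within $r$ of some component of $P$, and it lies in one of at most $kK$ parts.
The ball of radius $\gamma$ around $P$ therefore contains at most $(1+kK(1+1/\xi))^k$ labels.
This proves $\sigma_{\cG_{d,k}}(\alpha)\ge\alpha/(k-1)$.

For the other direction, fix a rational $w$ with $\alpha<(k-1)w<1$.
Suppose that some random $\alpha$-cover has $K:=N_\cC(w)<\infty$, and take an integer $\ell>2(k-1)K$.
For $u\in[\ell]^{k-1}$ let
\[
P_u=(1-(k-1)w)\,G_0+w\sum_{j=1}^{k-1}G_{j,u_j},
\]
where $G_0$ and the $G_{j,i}$ are Gaussians with identity covariance and distinct means.
Place the means so far apart that $\TV(P_u,P_{u'})>\alpha$ whenever $u$ and $u'$ differ in every coordinate.
Each axis-parallel line of the grid lies in a ball of radius $w$, so it meets at most $K$ cells.

Fix a realization that covers at least $0.9\,\ell^{k-1}$ grid points, and discard the other points.
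Repeatedly delete any point that is the only remaining point of its cell on some axis-parallel line.
Each pair of a line and a cell causes at most one deletion, so there are at most $(k-1)\ell^{k-2}K<\ell^{k-1}/2$ deletions.
Hence some point $u$ survives.
From a surviving point we can change any chosen coordinate and reach another surviving point of the same cell.
Doing this once for each coordinate, starting from $u$, we reach a point $u'$ of the same cell that differs from $u$ everywhere.
This contradicts the bound on the diameter.
Thus $\sigma_{\cG_{d,k}}(\alpha)\le w$, and $w$ can be taken arbitrarily close to $\alpha/(k-1)$.
Theorem~\ref{thm:exact} now gives the sample complexity.
\end{proof}

\section{Conclusion}

For classes of finite VC dimension, private learners and locally small random covers can be converted into one another.
The conversions are tight enough to give the exact coefficient of $\log(1/\delta)/\eps$, so that finding it becomes a question about the total variation metric.
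Several problems remain.
We have not optimized the additive term in Theorem~\ref{thm:all-delta}, and reducing it would make the characterization informative for larger $\delta$.
We do not know whether the covers can always be taken to be deterministic, as they are in Section~\ref{sec:applications}.
It would also be interesting to find the corresponding formula for agnostic learning.

\appendix
\section{Proof of Lemma~\ref{lem:group}}\label{app:group}

If fixed datasets $D$ and $D'$ differ in $h$ entries, then applying the definition of privacy $h$ times gives
\[
\Pr[M(D)\in E]\le e^{\eps h}\Pr[M(D')\in E]+\delta\,\frac{e^{\eps h}-1}{e^\eps-1}\le e^{\eps h}\left(\Pr[M(D')\in E]+\frac\delta\eps\right).
\]
Couple $D\sim P^n$ and $D'\sim(P')^n$ entry by entry, so that the number $h$ of differences is binomial with mean at most $nr$.
Then $\E(1+\eta)^h\le e^{\eta nr}$, and Markov's inequality gives
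\[
\Pr[h>j]\le e^{\eta nr}(1+\eta)^{-(1+\eta)nr-u}\le(1+\eta)^{-u}\le e^{-\eta u/2}.
\]
Here we used $(1+\eta)\log(1+\eta)\ge\eta$ and $\eta\le1$.
Applying the first display when $h\le j$, and taking expectations, completes the proof.\qed

\end{document}
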